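# Minimax Rates for Group Distributionally Robust Models with Adaptive Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group distributionally robust optimization (group DRO) fits the model whose worst loss over $M$ groups is smallest. For the conditional version with $d$ parameters and $n$ samples per group, the best known bounds on the squared estimation error are $\sqrt{d/n}$ in general and a parametric rate for well-conditioned groups. The optimal rate has remained undetermined. We show that, for both maximin regression and the cross-entropy loss, it is

$$\min\Big\{1,\ \frac dn+\sqrt{\frac1n\log\Big(1+\frac{M^2}{1+n\mu^2}\Big)}\Big\}$$

up to universal constants. Here $\mu\ge0$ measures how far the group gradients are from affine dependence. Empirical minimization attains this rate without knowing $\mu$, and the upper bound holds for general smooth, locally strongly convex losses. We also construct a uniformly valid confidence interval for a linear functional of the maximin effect. It needs no resampling, and its length is optimal within a factor $\log M$ for all $\mu$ simultaneously. In particular, uniformly valid intervals of length $O(n^{-1/2})$ do not exist when $M$ grows, even for well-separated groups.

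## I. Introduction

Training data often come from several sources, and a learned model must serve all of them. Group DRO formalizes this requirement in robust classification [1], federated learning [2], regression with heterogeneous data [3], [4], and domain adaptation [5].

Let $[M]=\{1,\dots,M\}$ with $M\ge2$. Group $m$ has a convex differentiable risk $f_m$ on $\mathbb R^d$, and $n$ samples give a convex differentiable estimate $\hat f_m$. The robust model and its empirical version are

$$\theta^*=\arg\min_\theta F(\theta),\qquad \hat\theta\in\arg\min_\theta\hat F(\theta),\qquad F=\max_m f_m,\quad \hat F=\max_m\hat f_m. \tag{1}$$

The coordinates of $\theta^*$ are interpreted as effects that are stable across sources. It is therefore important to estimate $\theta^*$ itself and to quantify the uncertainty.

The difficulty is that $\theta^*$ minimizes an unknown mixture of the risks. When groups are similar, small sampling errors can change the mixture weights completely. Guo, Wang, Hu and Bach [5] prove $\|\hat\theta-\theta^*\|\lesssim(d/n)^{1/4}$ for the cross-entropy loss, and a parametric rate under an additional conditioning assumption. These bounds leave open whether a slow rate is necessary, whether it must involve $d$, and how the error depends on the number and separation of the groups.

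### A. Related work

**Maximin effects and conditional group DRO.** Meinshausen and Bühlmann [3] introduced the maximin effect and identified it with the minimum-norm point of the convex hull of the group coefficients. Magging [4] is its plug-in estimator. Asymptotic confidence regions are available where this map is differentiable [6]. Guo [7] handles nonregular cases by resampling a debiased Gram matrix, and [8] treats nonparametric group models. The closest work is [5], which analyzes conditional group DRO through two surrogate problems when $n\gg d^3$. We know of no matching lower bounds in this literature.

**Excess risk of group DRO.** The worst-group excess risk has been studied through uniform convergence [2], online learning [9] and stability of saddle points [10]. Under strong convexity, these results imply squared parameter errors that decay as $n^{-1/2}$. They do not improve when the groups separate.

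**Sensitivity of minimum-norm points.** Square-root stability of minimizers is classical [11]. Svaiter [12] showed that the exponent $1/2$ is sharp for the multiobjective steepest descent direction. Huang and Chen [13] proved sharpness for the minimum-norm point as a function of the vectors. They also obtained a Lipschitz constant of order $1/\mu$ under a nondegeneracy condition, which their algorithm tests empirically. We use their condition, a test of the same form, and a many-group version of the planar examples in [12], [13].

**Lower-bound techniques.** The logarithm in our rate has the same origin as in estimation over $\ell_1$ balls [14] and convex aggregation [15]. Our bound for linear functionals uses the moment-matching method of [16], [17].

### B. Our contributions

**Perturbation analysis of the robust model.** Lemma 1 bounds $\|\hat\theta-\theta^*\|$ by the errors in the values and gradients at the single point $\theta^*$. Degeneracy amplifies only the $M$ value errors, which do not grow with the dimension.

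**The minimax rate.** Theorems 1 and 2 determine the rate jointly in $(n,d,M,\mu)$. Without nondegeneracy, the error $(d/n)^{1/4}$ improves to $\sqrt{d/n}+(\log M/n)^{1/4}$, and no estimator does better. Table I gives a comparison.

**Nearly optimal inference.** Theorem 3 gives a confidence interval that is valid for all configurations and shortens as the groups separate. Theorem 4 shows that its length is optimal within a factor $\log M$.

**Table I.** Bounds on the squared error, for $d\ge M$.

| Result | No nondegeneracy | Nondegenerate groups | Statistical lower bound |
|---|---|---|---|
| [13, Lemmas 1, 2], applied to magging | $\sqrt{Md/n}$ | $M^2d/(n\mu^2)$ | none |
| [5], for $n\gg d^3$ | $\sqrt{d/n}$ | $d/n$ times a conditioning factor | none |
| **Theorems 1, 2** | $d/n+\sqrt{\log M/n}$ | $d/n+M/(n\mu)$ for $\mu\ge M/\sqrt n$ | matching |

## II. Problem Setup

We write $\Delta^M$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $\hat f_\lambda=\sum_m\lambda_m\hat f_m$. Constants $c,C>0$ are universal unless stated otherwise and may change between occurrences. We set $a/0=\infty$ for $a>0$.

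**Definition 1 (Least favorable weights).** Let $Q=[\nabla f_1(\theta^*),\dots,\nabla f_M(\theta^*)]$. A vector $\lambda^*\in\Delta^M$ is *least favorable* if $Q\lambda^*=0$ and $f_m(\theta^*)=F(\theta^*)$ whenever $\lambda^*_m>0$.

The existence of such weights is the optimality condition $0\in\partial F(\theta^*)$. Our upper bound applies to the general problem (1). We prove its optimality in the following two models.

### A. Maximin regression

The unknown matrix is $B=[b_1,\dots,b_M]\in\mathbb R^{d\times M}$. We observe independent vectors $\hat b_m$, and set

$$\hat b_m\sim N(b_m,I_d/n),\qquad f_m(\theta)=\tfrac12\|\theta\|^2-\langle b_m,\theta\rangle,\qquad \hat f_m(\theta)=\tfrac12\|\theta\|^2-\langle \hat b_m,\theta\rangle. \tag{2}$$

This is Gaussian linear regression with orthogonal designs, and $-2f_m$ is the explained variance in group $m$. Well-conditioned fixed designs can be converted to (2), and back, by adding noise. This changes $n$ by a constant factor.

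Let $\beta(B)$ be the minimum-norm point of $\operatorname{conv}\{b_1,\dots,b_M\}$. For $\lambda\in\Delta^M$, first-order optimality gives

$$B\lambda=\beta(B)\iff \text{every $m$ with $\lambda_m>0$ minimizes }\langle b_m,B\lambda\rangle . \tag{3}$$

Hence $\theta^*=\beta(B)$ is the maximin effect, and $\hat\theta=\beta(\hat B)$ is magging.

### B. Group DRO with cross-entropy loss

Let $\operatorname{sig}(u)=1/(1+e^{-u})$. Independently across groups, group $m$ supplies $n$ i.i.d. pairs $(X,Y)$ with $Y\in\{0,1\}$ and

$$X\sim N(0,I_d),\qquad \mathbb P(Y=1\mid X)=\operatorname{sig}(\langle\vartheta_m,X\rangle),\qquad \|\vartheta_m\|\le1 .$$

Its cross-entropy risk is

$$f_m(\theta)=S(\theta)-\langle b_m,\theta\rangle,\qquad S(\theta)=\mathbb E\log(1+e^{\langle\theta,X\rangle}),\qquad b_m=\mathbb E[YX]. \tag{4}$$

We obtain $\hat f_m$ by replacing $b_m$ with its sample mean. This is the formulation of [5] with a known Gaussian covariate law.

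## III. Optimal Estimation and Inference

We begin with two deterministic facts about the robust model. We then describe the confidence interval and state the statistical guarantees.

### A. Perturbation properties of the robust model

**Definition 2 (Nondegeneracy [13]).** For $A\in\mathbb R^{d\times M}$, let

$$\rho(A)=\min\{\|Av\|^2:\ \mathbf 1^\top v=0,\ \|v\|=1\}.$$

We write $\rho=\rho(Q)$ and call the problem *$\mu$-nondegenerate* if $\rho\ge\mu$.

In (2) and (4) we have $Qv=-Bv$ for $v\perp\mathbf 1$, so $\rho=\rho(B)$. The choice $\mu=0$ imposes no restriction, whereas $\rho>0$ forces $M\le d+1$.

Define the errors at $\theta^*$ by

$$\xi_m=\hat f_m(\theta^*)-f_m(\theta^*),\qquad \zeta_m=\nabla\hat f_m(\theta^*)-\nabla f_m(\theta^*),\qquad \epsilon=\max_m\|\zeta_m\|.$$

We call the objectives *$(\alpha,L,R)$-regular* if, on the closed ball of radius $R$ around $\theta^*$, every $\hat f_m$ is $\alpha$-strongly convex and all $\nabla f_m,\nabla\hat f_m$ are $L$-Lipschitz.

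**Lemma 1 (Value errors and gradient errors).** *Suppose the objectives are $(\alpha,L,R)$-regular and $2\|\xi\|_\infty+\epsilon R<\alpha R^2/2$. Then $\hat\theta$ exists and is unique, and $r=\|\hat\theta-\theta^*\|$ satisfies*

$$r^2\le\frac{\epsilon^2}{\alpha^2}+\frac{4\|\xi\|_\infty}{\alpha},\qquad F(\hat\theta)-F(\theta^*)\le2\|\xi\|_\infty+\epsilon r+\frac L2r^2. \tag{5}$$

*If $\rho>0$, then for every $u\ge0$,*

$$r^2\le\frac{3\epsilon^2}{\alpha^2}+\frac{4u}{\alpha}+\frac{3L^2}{\alpha^2}\frac{V(u)}{\rho},\qquad V(u)=\sum_m(\xi_m^2-u^2)_+ . \tag{6}$$

With $u=0$, inequality (6) is a Lipschitz bound with a constant of order $1+\rho^{-1/2}$. With $u=\|\xi\|_\infty$, it is a square-root bound. Intermediate thresholds give the sharp rate between these regimes.

The lower bounds use a family with an explicit maximin effect. Let $P=I-\mathbf 1\mathbf 1^\top/M$, and let $e_m$ denote the standard basis vectors. For $d\ge M$, identify $\mathbb R\times\mathbf 1^\perp$ with a subspace of $\mathbb R^d$.

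**Lemma 2 (Tilted simplices).** *Let $h\in[-3,3]^M$, $0<\nu\le3$, and $b_m=(h_m,\sqrt\nu Pe_m)$. Then $\|b_m\|\le4$ and $\rho(B)\ge\nu$. If $\tau$ satisfies $\sum_mh_m(\tau-h_m)_+=\nu$, then*

$$\beta(B)=(\langle h,\lambda\rangle,\sqrt\nu P\lambda),\qquad \lambda_m=\frac{(\tau-h_m)_+}{\sum_j(\tau-h_j)_+}. \tag{7}$$

*In particular, for any $\lambda\in\Delta^M$ and $0<\nu\le2$, the heights $h_m=1+\nu\|\lambda\|^2-\nu\lambda_m$ give $\beta(B)=(1,\sqrt\nu P\lambda)$.*

### B. Adaptive confidence interval

Fix a unit vector $w$. The functional $\langle w,\beta(B)\rangle$ depends only on $\Gamma=B^\top B$ and $g=B^\top w$. As in [7], we estimate these quantities directly. The first step below restores convexity by the entrywise projection used in [18]. Here $\|\cdot\|_{\max}$ denotes the largest absolute entry.

**Algorithm 1: Interval for a functional of the maximin effect**

1. **Input:** a symmetric matrix $\hat\Gamma$, a vector $\hat g$, and a tolerance $\eta>0$.
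2. Find a positive semidefinite $\tilde\Gamma$ minimizing $\|\tilde\Gamma-\hat\Gamma\|_{\max}$.
3. Find $\hat\lambda\in\arg\min_{\lambda\in\Delta^M}\lambda^\top\tilde\Gamma\lambda$.
4. Compute $\hat\rho=\min\{v^\top\hat\Gamma v:\mathbf 1^\top v=0,\ \|v\|=1\}$.
5. **If** $\hat\rho\ge2M\eta$, set $\hat r=\eta+2\eta\sqrt{M/(\hat\rho-M\eta)}$. **Otherwise** set $\hat r=\eta+2\sqrt\eta$.
6. **Output:** $[\hat g^\top\hat\lambda-\hat r,\ \hat g^\top\hat\lambda+\hat r]$.

The computation consists of two convex programs and one eigenvalue problem.

### C. Theoretical analysis

All proofs are in Appendix B.

**Assumption 1 (Local curvature).** With probability at least $1-\delta_0$, the objectives are $(\alpha,L,R)$-regular.

**Assumption 2 (Concentration at one point).** For every $m$, every unit vector $w$, and every $0\le x\le n$,

$$\mathbb P\big(|\xi_m|>\sigma\sqrt{x/n}\big)\le2e^{-x},\qquad \mathbb P\big(|\langle w,\zeta_m\rangle|>\sigma\sqrt{x/n}\big)\le2e^{-x}.$$

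By Bernstein's inequality, Assumption 2 holds for sample averages whenever the loss and its directional derivatives at $\theta^*$ are sub-exponential. Independence between groups is not required. The assumption is directional, whereas [5, Proposition 1] uses only a bound on the norms of the errors.

Define

$$\psi(\mu)=\sqrt{\frac1n\log\Big(1+\frac{M^2}{1+n\mu^2}\Big)},\qquad K(\mu)=\frac{M}{\max\{1,\mu\sqrt n\}}.$$

Since $K^2/2\le M^2/(1+n\mu^2)\le K^2$, we have

$$\psi\asymp \frac K{\sqrt n}\quad\text{if }K\le1,\qquad \psi\asymp\sqrt{\frac{\log(eK)}n}\quad\text{if }K\ge1. \tag{8}$$

**Theorem 1 (Error of empirical group DRO).** *Under Assumptions 1 and 2, there is $C=C(\alpha,L,R,\sigma)$ with the following property. If $t\ge1$ and $n\ge C(d+\log M+t)$, then with probability at least $1-\delta_0-6e^{-t}$,*

$$\|\hat\theta-\theta^*\|^2\le Ct\Big(\frac dn+\psi(\rho)\Big),\qquad F(\hat\theta)-F(\theta^*)\le Ct\Big(\frac dn+\sqrt{\frac{\log M}n}\Big). \tag{9}$$

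The costs of dimension and degeneracy are thus additive. To state the converse, let

$$\mathcal B(\mu)=\{B\in\mathbb R^{d\times M}:\ \max_m\|b_m\|\le4,\ \rho(B)\ge\mu\}.$$

**Theorem 2 (Minimax rate).** *Suppose either $\mu=0$ and $d\ge2$, or $0<\mu\le1$ and $d\ge M$. In model (2), for all $n\ge1$,*

$$\inf_{\tilde\theta}\sup_{B\in\mathcal B(\mu)}\mathbb E\|\tilde\theta-\theta^*\|^2\asymp\min\Big\{1,\frac dn+\psi(\mu)\Big\}, \tag{10}$$

*with universal constants. The same holds over the $\mu$-nondegenerate instances of model (4), provided $\mu\le\mu_0$ for a universal $\mu_0>0$. In both models, the projection of $\hat\theta$ onto the centered ball of radius 4 attains the rate. (Set $\hat\theta=0$ if no minimizer exists.)*

The term $\psi(\mu)$ has three regimes:

- For $\mu\ge M/\sqrt n$, it is of order $M/(n\mu)$.
- For $1/\sqrt n\le\mu\le M/\sqrt n$, it is of order $\sqrt{\log(eM/(\mu\sqrt n))/n}$.
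- For $\mu\le1/\sqrt n$, it is of order $\sqrt{\log M/n}$.

In model (2), $F(\theta)-F(\theta^*)\ge\frac12\|\theta-\theta^*\|^2$. Hence the excess-risk rate in (9) is also optimal over $\mathcal B(0)$.

For inference, define

$$\Lambda=\log(eM),\qquad \omega(\mu)=\min\Big\{\Big(\frac\Lambda n\Big)^{1/4},\ \sqrt{\frac{M\Lambda}{n\mu}}\Big\}.$$

**Theorem 3 (Coverage and length).** *Whenever $\|\hat\Gamma-\Gamma\|_{\max}\le\eta$ and $\|\hat g-g\|_\infty\le\eta$, the output of Algorithm 1 contains $\langle w,\beta(B)\rangle$, and*

$$\hat r\le\eta+4\min\big\{\sqrt\eta,\ \eta\sqrt{M/\rho(B)}\big\}. \tag{11}$$

*In model (2), let $\delta\in(0,1)$, $x=\log(8M^2/\delta)$ and $n\ge\max\{d,x\}$. Take*

$$\hat\Gamma=\hat B^\top\hat B-\frac dnI,\qquad\hat g=\hat B^\top w,\qquad\eta=16\sqrt{x/n}.$$

*Then, for every $\mu\in[0,1]$ and $B\in\mathcal B(\mu)$, with probability at least $1-\delta$ the interval contains $\langle w,\theta^*\rangle$ and $\hat r\le C_\delta\,\omega(\mu)$.*

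The algorithm does not use $\mu$, and the length bound does not involve $d$.

**Theorem 4 (Lower bound for one functional).** *In model (2), let $d\ge M$, $\mu\in[0,1]$ and $n\ge C\Lambda^5$. For every unit vector $w$,*

$$\inf_{\hat\phi}\sup_{B\in\mathcal B(\mu)}\mathbb P\Big(|\hat\phi-\langle w,\theta^*\rangle|\ge c\,\frac{\omega(\mu)}{\Lambda}\Big)\ge\frac13. \tag{12}$$

*For $\mu=0$, this holds for all $d\ge2$ and without the division by $\Lambda$.*

Suppose an interval covers and has half-length at most $r_0$ with probability above $2/3$, throughout $\mathcal B(\mu)$. Applying (12) to its midpoint gives $r_0\ge c\,\omega(\mu)/\Lambda$. For $\mu=1$ and $M\le\sqrt{n/\Lambda}$, this reads

$$r_0\ge c\sqrt{\frac M{n\Lambda}}.$$

A single coordinate therefore becomes harder to estimate as groups are added, however well separated they are within this class. The cause is uncertainty about which groups receive positive weight.

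## IV. Conclusion

We determined the minimax rate for estimating a group distributionally robust model in maximin regression and under the cross-entropy loss. Empirical minimization attains it at every level of nondegeneracy. For maximin regression, we also gave an adaptive confidence interval. Its length is optimal up to constants without nondegeneracy. For $\mu>0$, a factor $\log M$ remains between our upper and lower bounds on the length, and closing this gap is open.

## References

[1] S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang, "Distributionally robust neural networks for group shifts," *ICLR*, 2020.

[2] M. Mohri, G. Sivek, and A. T. Suresh, "Agnostic federated learning," *ICML*, 2019.

[3] N. Meinshausen and P. Bühlmann, "Maximin effects in inhomogeneous large-scale data," *Ann. Statist.*, 2015.

[4] P. Bühlmann and N. Meinshausen, "Magging: Maximin aggregation for inhomogeneous large-scale data," *Proc. IEEE*, 2016.

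[5] Z. Guo, Z. Wang, Y. Hu, and F. Bach, "Statistical analysis of conditional group distributionally robust optimization with cross-entropy loss," arXiv:2507.09905, version of January 2026.

[6] D. Rothenhäusler, N. Meinshausen, and P. Bühlmann, "Confidence intervals for maximin effects in inhomogeneous large-scale data," arXiv:1502.07963.

[7] Z. Guo, "Statistical inference for maximin effects: Identifying stable associations across multiple studies," *J. Amer. Statist. Assoc.*, 2024.

[8] Z. Wang, P. Bühlmann, and Z. Guo, "Distributionally robust learning for multi-source unsupervised domain adaptation," arXiv:2309.02211.

[9] N. Haghtalab, M. I. Jordan, and E. Zhao, "On-demand sampling: Learning optimally from multiple distributions," *NeurIPS*, 2022.

[10] J. Zhang, M. Hong, M. Wang, and S. Zhang, "Generalization bounds for stochastic saddle point problems," *AISTATS*, 2021.

[11] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

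[12] B. F. Svaiter, "The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous," *Oper. Res. Lett.*, 2018.

[13] C. Huang and L. Chen, "Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update," arXiv:2607.15412.

[14] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, 1994.

[15] A. B. Tsybakov, "Optimal rates of aggregation," *COLT*, 2003.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[17] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[18] A. Datta and H. Zou, "CoCoLasso for high-dimensional error-in-variables regression," *Ann. Statist.*, 2017.

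[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $n,d,M$ | Samples per group, dimension, number of groups |
| $\theta^*,\hat\theta$ | Population and empirical robust models |
| $Q,\rho$ | Group gradients at $\theta^*$ and their nondegeneracy |
| $\xi_m,\zeta_m,\epsilon$ | Value error, gradient error, largest gradient error |
| $\beta(B)$ | Minimum-norm point of the convex hull of the columns of $B$ |
| $\psi,K$ | Rate term and its effective number of groups, see (8) |
| $\omega,\Lambda$ | Interval rate and $\log(eM)$ |
| $\mathrm{TV},\chi^2$ | Total variation and chi-square divergence; $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ |

## Appendix B. Proofs

### A. Proof of Lemma 1

Write $F^*=F(\theta^*)$, and let $\lambda^*$ be least favorable. Then $\hat f_{\lambda^*}(\theta^*)=F^*+\langle\xi,\lambda^*\rangle$ and $\|\nabla\hat f_{\lambda^*}(\theta^*)\|\le\epsilon$. For $\|\theta-\theta^*\|\le R$, strong convexity gives

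$$\hat F(\theta)\ge\hat f_{\lambda^*}(\theta)\ge F^*+\langle\xi,\lambda^*\rangle-\epsilon\|\theta-\theta^*\|+\frac\alpha2\|\theta-\theta^*\|^2. \tag{13}$$

On the boundary of this ball, the right side exceeds $F^*+\|\xi\|_\infty\ge\hat F(\theta^*)$. By convexity, $\hat F$ attains its minimum, and does so only inside the ball. Strong convexity there makes the minimizer unique.

Optimality of $\hat\theta$ gives $\hat\lambda\in\Delta^M$ with $\nabla\hat f_{\hat\lambda}(\hat\theta)=0$ and $\hat f_{\hat\lambda}(\hat\theta)=\hat F(\hat\theta)$. Hence

$$\hat F(\hat\theta)\le\hat f_{\hat\lambda}(\theta^*)-\frac\alpha2r^2\le F^*+\langle\xi,\hat\lambda\rangle-\frac\alpha2r^2.$$

Put $v=\hat\lambda-\lambda^*$, so that $v\perp\mathbf 1$ and $\|v\|_1\le2$. Combining the last display with (13),

$$\alpha r^2\le\epsilon r+\langle\xi,v\rangle. \tag{14}$$

By Young's inequality, $\alpha r^2\le a r+b$ implies $r^2\le a^2/\alpha^2+2b/\alpha$. Since $\langle\xi,v\rangle\le2\|\xi\|_\infty$, this proves the first part of (5).

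Smoothness of $f_m$ and convexity of $\hat f_m$, both expanded at $\theta^*$, give

$$f_m(\hat\theta)\le\hat f_m(\hat\theta)-\xi_m+\epsilon r+\frac L2r^2 .$$

Also $\hat f_m(\hat\theta)\le\hat F(\theta^*)\le F^*+\|\xi\|_\infty$. This proves the second part of (5).

For (6), observe that

$$Qv=Q\hat\lambda=\nabla\hat f_{\hat\lambda}(\theta^*)-\nabla\hat f_{\hat\lambda}(\hat\theta)-\sum_m\hat\lambda_m\zeta_m .$$

Thus $\sqrt\rho\,\|v\|\le Lr+\epsilon$. Let $y=\sqrt{V(u)/\rho}$. We have $|\xi_m|\le u+(|\xi_m|-u)_+$ and $(|\xi_m|-u)_+^2\le(\xi_m^2-u^2)_+$. Therefore

$$\langle\xi,v\rangle\le2u+\sqrt{V(u)}\,\|v\|\le 2u+y(Lr+\epsilon).$$

Substituting into (14) and using $\alpha\le L$,

$$r^2\le\frac{(\epsilon+Ly)^2}{\alpha^2}+\frac{2\epsilon y}\alpha+\frac{4u}\alpha\le\frac{3(\epsilon^2+L^2y^2)}{\alpha^2}+\frac{4u}\alpha.\qquad\blacksquare$$

### B. Proof of Lemma 2

We have $\|b_m\|^2\le9+3$. For $v\perp\mathbf 1$, we have $\|Bv\|^2\ge\nu\|Pv\|^2=\nu\|v\|^2$.

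Let $Z=\sum_j(\tau-h_j)_+$, which is positive because $\nu>0$. Put $T=\langle h,\lambda\rangle=\nu/Z>0$. Then $\nu\lambda_m=T(\tau-h_m)_+$, so

$$\langle b_m,B\lambda\rangle=Th_m+\nu\lambda_m-\frac\nu M=T\max\{h_m,\tau\}-\frac\nu M.$$

This is minimal whenever $\lambda_m>0$, and (3) gives (7).

For the last claim, take $\tau=1+\nu\|\lambda\|^2$. Then $h_m\in[-1,3]$, $\tau-h_m=\nu\lambda_m$ and $\langle h,\lambda\rangle=1$. The equation for $\tau$ therefore holds. $\blacksquare$

### C. Proof of Theorem 1

Constants in this proof depend on $(\alpha,L,R,\sigma)$. Let $K=K(\rho)$, $\ell=\max\{0,\log K\}$ and $u_*=\sigma\sqrt{(\ell+t)/n}$.

Take a union bound over the groups and, for the gradients, over a $1/2$-net of the unit sphere with at most $5^d$ points. With probability at least $1-4e^{-t}$,

$$\|\xi\|_\infty\le\sigma\sqrt{\frac{\log M+t}n}\le\sigma,\qquad\epsilon\le2\sigma\sqrt{\frac{2d+\log M+t}n}. \tag{15}$$

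Integrating the tail bound in Assumption 2 gives

$$\mathbb E\big(\min\{\xi_m^2,\sigma^2\}-u_*^2\big)_+\le\frac{2\sigma^2}ne^{-\ell-t}.$$

Sum over $m$ and apply Markov's inequality. With probability at least $1-6e^{-t}$, we have both (15) and

$$V(u_*)\le M\sigma^2e^{-\ell}/n. \tag{16}$$

Intersect this event with that of Assumption 1. By (15) and the lower bound on $n$, Lemma 1 applies.

If $\rho>0$, then $\log M\le M-1\le d$. If $\rho=0$, then $\log M/n\le\psi(0)$ because $\log M\le n$. In either case, $\epsilon^2\le Ct(d/n+\psi(\rho))$. We bound the remaining terms using (8).

**Case 1 ($\rho\sqrt n\le1$).** Here $K=M$, so (15) gives $\|\xi\|_\infty\le Ct\psi(\rho)$. Apply (5).

**Case 2 ($1<\rho\sqrt n\le M$).** Here $e^\ell=K=M/(\rho\sqrt n)$. We have $u_*\le Ct\psi(\rho)$, and (16) gives $V(u_*)/\rho\le\sigma^2/\sqrt n\le C\psi(\rho)$. Apply (6) with $u=u_*$.

**Case 3 ($\rho\sqrt n>M$).** Here $\ell=0$, and $V(0)\le V(u_*)+Mu_*^2\le2tM\sigma^2/n$. Thus $V(0)/\rho\le Ct\psi(\rho)$. Apply (6) with $u=0$.

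This proves the first bound in (9). The second follows from (5), (15) and $\psi(\rho)\le\psi(0)\le C\sqrt{\log M/n}$. $\blacksquare$

### D. Proof of Theorem 2

**Upper bound in model (2).** The assumptions hold with $\alpha=L=R=1$, $\delta_0=0$ and $\sigma=6$. Since $\|\theta^*\|\le4$, projection does not increase the error, and it caps the squared error at 64.

If the sample-size condition of Theorem 1 fails for some $t\ge1$, then $t(d/n+\psi(\mu))\ge c$. For $\mu>0$, this uses $\log M\le d$. For $\mu=0$, it uses $\psi(0)\ge\sqrt{\log M/n}$. Since $\psi$ is nonincreasing, it follows that for every $t\ge1$ the squared error exceeds $Ct(d/n+\psi(\mu))$ with probability at most $6e^{-t}$. Integration over $t$ gives the upper bound.

**Lower bound.** We use only two properties of the experiment. The groups are independent. The law $\mathsf P_b$ of the data from a group with coefficient $b$ satisfies

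$$1+\chi^2(\mathsf P_b\,\|\,\mathsf P_{b'})\le\exp(n\|b-b'\|^2)\qquad\text{for }\|b\|,\|b'\|\le4. \tag{17}$$

In model (2), this is an equality. We bound from below the risk of estimating $\beta(B)$.

**Step 1 (the dimension term).** Let $a=\frac14\min\{d^{-1/2},n^{-1/2}\}$ and $x\in\{-a,a\}^d$, so that $\|x\|\le1/4$. Put $b_1=e_1+x$. For $m\ge2$, put $b_m=3e_1+2e_m$ if $\mu>0$, and $b_m=3e_1$ if $\mu=0$.

For $m\ge2$ we have $\langle b_m,b_1\rangle\ge2\ge\|b_1\|^2$. Hence $\beta(B)=b_1$ by (3). If $\mu>0$ and $v\perp\mathbf 1$, then

$$Bv=-2v_1e_1+2\sum_{m\ge2}v_me_m+v_1x,$$

which has norm at least $\|v\|$. Thus $B\in\mathcal B(\mu)$.

By (17), neighboring vertices of the cube have $\mathrm{TV}\le\frac12\sqrt{e^{1/4}-1}<\frac12$. Assouad's lemma [19, Ch. 2] bounds the risk below by $\frac12da^2(1-\max\mathrm{TV})$. This is at least $c\min\{1,d/n\}$.

**Step 2 (the group term for $\mu=0$).** Let

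$$a=\min\Big\{1,\sqrt{n^{-1}\log\big(1+(M-1)/4\big)}\Big\}.$$

Work in the first two coordinates. The matrix $B^0$ has $b_1=(1+a,0)$ and $b_m=(1+a,\sqrt a)$ for $m\ge2$. For $j\ge2$, obtain $B^j$ by changing only $b_j$, to $(1,\sqrt a)$. By (3),

$$\beta(B^0)=(1+a,0),\qquad\beta(B^j)=(1,\sqrt a).$$

Under $B^0$, the likelihood ratios of the $B^j$ are independent and have mean one. The uniform mixture over $j$ therefore has

$$\chi^2\le\frac{e^{na^2}-1}{M-1}\le\frac14$$

with respect to the law under $B^0$. Hence $\mathrm{TV}\le1/4$.

Threshold any estimator of the second coordinate at $\sqrt a/2$ to obtain a test. It follows that, on some instance, the estimator errs by at least $\sqrt a/2$ with probability at least $3/8$. The risk is at least $ca\ge c\min\{1,\psi(0)\}$.

**Step 3 (the group term for $\mu>0$).** Define

$$k_0=\lceil\max\{1,\mu\sqrt n\}\rceil,\quad k=\min\{k_0,\lfloor M/2\rfloor\},\quad q=\lfloor M/k\rfloor\ge2,$$

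$$a=\sqrt{\frac{\log q}{2n}}\ge\frac1{2\sqrt n},\qquad p=\min\{1,ka/\mu\}.$$

We first check that $ap\ge c\psi(\mu)$. Write $K=K(\mu)$.

- If $k=k_0$, then $p\ge1/2$ and $q\ge\max\{2,K/4\}$. The claim follows from (8).
- If $k<k_0$, then $K\le4$ and $k\ge M/3$. Hence $ap\ge c\min\{1,K\}/\sqrt n\ge c\psi(\mu)$.

If $ka>2$, then $a<ka^2/2\le kq/n\le d/n$. In that case $\psi(\mu)\le Cd/n$, and Step 1 suffices. Assume now that $ka\le2$, and set $\nu=\max\{\mu,ka\}\le2$. Then $\nu p/k=a$.

Choose $k$ disjoint blocks of $q$ groups. Independently in each block $i$, draw a uniform index $J_i$. Let

$$\lambda=\frac{1-p}M\mathbf 1+\frac pk\sum_{i=1}^ke_{J_i}.$$

The last part of Lemma 2 gives $B\in\mathcal B(\mu)$ with $\beta(B)=(1,\sqrt\nu P\lambda)$. The norm $\|\lambda\|$ does not depend on the indices. Hence $B$ is obtained from one fixed baseline matrix by lowering the first coordinate of each $b_{J_i}$ by $a$.

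Fix a block $i$. The data outside it are independent of $J_i$ and of the data inside it. Let $Z_j$ be the likelihood ratio within the block of $J_i=j$ against the baseline, and let $\mathbb E_0$ denote the baseline expectation. By (17), every decoder $\hat J_i$ satisfies

$$\mathbb P(\hat J_i=J_i)\le\frac1q\mathbb E_0\max_jZ_j\le\frac1q\Big(\sum_j\mathbb E_0Z_j^2\Big)^{1/2}\le\sqrt{\frac{e^{na^2}}q}=q^{-1/4}\le2^{-1/4}.$$

Given an estimator of $\beta(B)$, let $z$ be its component in $\mathbf 1^\perp$, and put $\tilde\lambda=z/\sqrt\nu+\mathbf 1/M$. The squared error of the estimator is at least $\nu\|\tilde\lambda-\lambda\|^2$.

The $q$ possible restrictions of $\lambda$ to a block are at mutual distance $\sqrt2p/k$. Decode by choosing the one nearest to $\tilde\lambda$. A decoding error forces that block to contribute at least $p^2/(2k^2)$ to $\|\tilde\lambda-\lambda\|^2$. The Bayes risk is therefore at least

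$$(1-2^{-1/4})\frac{\nu p^2}{2k}=c\,ap\ge c\psi(\mu).$$

Steps 1–3 prove (10) in model (2).

**Step 4 (cross-entropy loss).** We have $\nabla^2S(\theta)=\mathbb E[\operatorname{sig}'(\langle\theta,X\rangle)XX^\top]\preceq I/4$. For $\|\theta\|\le2$ and a unit vector $w$, Cauchy–Schwarz gives

$$w^\top\nabla^2S(\theta)w\ge\operatorname{sig}'(6)\Big(1-\sqrt{3\,\mathbb P(|\langle\theta,X\rangle|>6)}\Big)\ge\tfrac12\operatorname{sig}'(6)=:\alpha_0.$$

Gaussian integration by parts shows that $\nabla S(\theta)=\mathbb E[\operatorname{sig}'(\langle\theta,X\rangle)]\,\theta$. The scalar factor is positive and depends only on $\|\theta\|$. Thus $\nabla S$ maps the unit ball bijectively onto a centered ball of radius at least $\alpha_0$, and its inverse is $\alpha_0^{-1}$-Lipschitz.

This image contains each $b_m=\nabla S(\vartheta_m)$, and hence contains $\beta(B)$. The point $(\nabla S)^{-1}(\beta(B))$ is a positive multiple of $\beta(B)$. By (3), it satisfies the optimality condition for $F$. Consequently,

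$$\nabla S(\theta^*)=\beta(B),\qquad\|\theta^*\|\le1.$$

Assumption 1 holds with $(\alpha,L,R)=(\alpha_0,1/4,1)$ and $\delta_0=0$. Since $|\langle w,YX\rangle|\le|\langle w,X\rangle|$, Assumption 2 holds with a universal $\sigma$. The upper bound follows as before.

For the lower bound, consider parameters $\vartheta,\vartheta'$ in the unit ball. The chi-square divergence between single observations is at most

$$\tfrac1{16}\mathbb E\big[\langle\vartheta-\vartheta',X\rangle^2\,(2+2\cosh\langle\vartheta',X\rangle)\big]\le C\|\vartheta-\vartheta'\|^2.$$

For $\|\tilde b\|\le4$, set $\vartheta=(\nabla S)^{-1}(\kappa\tilde b)$, where $\kappa\le\alpha_0/4$ is a sufficiently small universal constant. Tensorization gives (17) in the parameter $\tilde b$.

Take $\mu_0=\kappa^2$. Every $\tilde B\in\mathcal B(\mu/\kappa^2)$ then defines a $\mu$-nondegenerate instance of (4). An estimator $\tilde\theta$ yields the estimator $\nabla S(\tilde\theta)/\kappa$ of $\beta(\tilde B)$, with error at most $\|\tilde\theta-\theta^*\|/(4\kappa)$. Steps 1–3 apply to it. Finally, $\psi(\mu/\kappa^2)\ge\kappa^2\psi(\mu)$ by concavity of the logarithm. $\blacksquare$

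### E. Proof of Theorem 3

**Coverage.** Since $\Gamma\succeq0$, the projection satisfies $\|\tilde\Gamma-\Gamma\|_{\max}\le2\eta$. Let $B\lambda^*=\beta(B)$ with $\lambda^*\in\Delta^M$, and put $v=\hat\lambda-\lambda^*$. Optimality gives $v^\top\Gamma\lambda^*\ge0$ and $v^\top\tilde\Gamma\hat\lambda\le0$. Hence

$$\|Bv\|^2\le v^\top(\Gamma-\tilde\Gamma)\hat\lambda\le2\eta\|v\|_1.$$

Write $\rho=\rho(B)$. We have $\|v\|_1\le2$, and also $\|v\|_1\le\sqrt{M/\rho}\,\|Bv\|$ if $\rho>0$. Therefore

$$|\hat g^\top\hat\lambda-\langle w,\beta(B)\rangle|\le\eta+\|Bv\|\le\eta+2\min\{\sqrt\eta,\eta\sqrt{M/\rho}\}.$$

The operator norm of $\hat\Gamma-\Gamma$ is at most $M\eta$, so $|\hat\rho-\rho|\le M\eta$. The last display is thus at most $\hat r$ in both branches.

**Length.** In both branches, $\hat r\le\eta+2\sqrt\eta$. If $\rho<4M\eta$, then $\sqrt\eta\le2\eta\sqrt{M/\rho}$, and (11) follows. If $\rho\ge4M\eta$, the first branch is used and $\hat\rho-M\eta\ge\rho/2$. This again gives (11).

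**Gaussian errors.** Let $z_m=\hat b_m-b_m$. Then

$$(\hat\Gamma-\Gamma)_{ij}=\big(\langle b_i,z_j\rangle+\langle b_j,z_i\rangle\big)+\big(\langle z_i,z_j\rangle-\tfrac dn\mathbb 1\{i=j\}\big).$$

The first term is Gaussian with standard deviation at most $8/\sqrt n$. Its absolute value exceeds $8\sqrt{2x/n}$ with probability at most $2e^{-x}$.

By [20, Lemma 1], a chi-square variable with $d$ degrees of freedom is within $2\sqrt{dx}+2x$ of $d$ with probability at least $1-2e^{-x}$. For $i\ne j$, the variable $2n\langle z_i,z_j\rangle$ is a difference of two such variables. Thus, for all $i,j$, the second term has absolute value at most $4\sqrt{x/n}$ with probability at least $1-4e^{-x}$.

Finally, $|\langle w,z_m\rangle|\le\sqrt{2x/n}$ with probability at least $1-2e^{-x}$. Both tolerance conditions therefore hold with probability at least $1-8M^2e^{-x}=1-\delta$. Since $\eta\le16$, $\mu\le\min\{1,\rho\}$ and $\eta\le C_\delta\sqrt{\Lambda/n}$, inequality (11) gives $\hat r\le C_\delta\,\omega(\mu)$. $\blacksquare$

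### F. Proof of Theorem 4

By rotation invariance, we may choose $w$. The stronger claim for $\mu=0$ follows from Step 2 of the proof of Theorem 2.

For the general claim, we construct two priors on $\mathcal B(\mu)$, a number $\phi_0$, and a gap $G\ge c\,\omega(\mu)/\Lambda$ with the following properties:

- The two marginal laws of the data have $\mathrm{TV}\le1/80$.
- Under prior 0, $\langle w,\theta^*\rangle\le\phi_0$ with probability at least $79/80$.
- Under prior 1, $\langle w,\theta^*\rangle\ge\phi_0+G$ with probability at least $79/80$.

Thresholding an estimator at $\phi_0+G/2$ then shows that it errs by at least $G/2$ with probability at least $(1-3/80)/2>1/3$ on some instance. This proves (12).

Let $M_0$ be the universal constant fixed in Case 2.

**Case 1 ($M<M_0$).** Put $a=1/(50\sqrt n)$, $\nu=\max\{\mu,a\}$ and $p=a/\nu$. Apply the last part of Lemma 2 to $\lambda=(1-p)\mathbf 1/M+pe_j$ for $j=1,2$. The two matrices are at Frobenius distance $\sqrt2a$, so $\mathrm{TV}\le a\sqrt{n/\pi}<1/80$.

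For $w=(0,(e_1-e_2)/\sqrt2)$, the two values of the functional differ by $a\sqrt{2/\nu}$. This is at least $c\,\omega(\mu)$, because $M$ is bounded.

**Case 2 ($M\ge M_0$).** We use the following result [17, Lemma 1]. For every even $D\ge2$, there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $D$ and which satisfy

$$\int|u|\,d\pi_1-\int|u|\,d\pi_0=2\delta_D.$$

Here $\delta_D$ is the error of best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree at most $D$. Clearly $\delta_D\le1/2$, and Bernstein's theorem gives $\delta_D\ge c/D$ (see [17]).

*The priors.* Set

$$D=2\lceil4\Lambda\rceil,\qquad\gamma=\delta_D/4,\qquad s=\sqrt{\Lambda/n},\qquad k=\min\{\lfloor M/2\rfloor,\lfloor1/s\rfloor\}.$$

By symmetry, the means of $u_+$ under $\pi_0$ and $\pi_1$ are $\bar y-2\gamma$ and $\bar y+2\gamma$, for some $\bar y\in[2\gamma,1/2]$.

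Since $\gamma\ge c/\Lambda$, we can choose $M_0$ and the constant in $n\ge C\Lambda^5$ so that $k\gamma^2\ge20$. As $\gamma\le1/8$, this implies $k\ge4$ and $s\le1/k\le\gamma/160$. Define

$$H=2\max\{s,\mu/k\},\qquad\nu=k\big(H(1-H)+s\bar y\big).$$

Then $kH\le2$, $H\le1/2$ and $\mu\le kH/2\le\nu\le3$.

Let $I,I'\subset[M]$ be disjoint sets of size $k$. Under prior $j$, draw $(U_m)_{m\in I}$ i.i.d. from $\pi_j$. Use the matrix of Lemma 2 with heights

$$h_m=\begin{cases}1-sU_m,&m\in I,\\ 1-H,&m\in I',\\ 2,&\text{otherwise.}\end{cases}$$

Both priors are supported on $\mathcal B(\mu)$.

*Indistinguishability.* The only observations that depend on $U$ are the independent variables

$$\sqrt n(1-\hat b_{m,1})\sim N(\sqrt\Lambda\,U_m,1),\qquad m\in I.$$

Let $p_j$ be the marginal density of one of them under prior $j$, and let $\varphi$ be the standard normal density. Then

$$\int\frac{(p_1-p_0)^2}\varphi=\sum_{i>D}\frac{\Lambda^i}{i!}\Big(\int u^i\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{i>D}\Big(\frac{e\Lambda}i\Big)^i\le4e^{-D},$$

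where we used $D\ge e^2\Lambda$. By Cauchy–Schwarz, $\mathrm{TV}(p_0,p_1)\le e^{-D/2}\le(eM)^{-4}$. The full data therefore have $\mathrm{TV}\le M(eM)^{-4}<1/80$.

*Locating the threshold.* For $z\in[-1,1]$, define

$$y(z)=\frac1k\sum_{m\in I}(z+U_m)_+,\qquad\tilde y(z)=\frac1k\sum_{m\in I}(1-sU_m)(z+U_m)_+.$$

The function $y$ is nondecreasing and 1-Lipschitz, and $|\tilde y-y|\le2s$. With $\tau=1+sz$, the equation in Lemma 2 becomes

$$(1-H)z+\tilde y(z)=\bar y.$$

The left side is negative at $z=-1$ and at least $1/2$ at $z=1$. Hence there is a root $z\in[-1,1]$, and it satisfies

$$|(1-H)z+y(z)-\bar y|\le2s\le\gamma/80. \tag{18}$$

By Chebyshev's inequality, $y(0)$ is within $\gamma$ of its mean with probability at least $1-1/(4k\gamma^2)\ge79/80$.

Under prior 1, this event gives $y(0)\ge\bar y+\gamma$. If $z>-\gamma/3$, the expression inside the absolute value in (18) would be at least $\gamma/3$. Therefore $z\le-\gamma/3$, and (18) yields

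$$y(z)\ge\bar y+\gamma/6-\gamma/80\ge\bar y+\gamma/8.$$

Under prior 0, the same argument with signs reversed gives $z\ge\gamma/3$ and $y(z)\le\bar y-\gamma/8$.

*Separation.* By (7), the weights vanish outside $I\cup I'$. The total weight on $I$ is

$$\lambda(I)=\frac{s\,y(z)}{s\,y(z)+H+sz}.$$

Let $W(y)=sy/(sy+H)$. On $[0,1]$ we have $W'\ge s/(4H)$. Using the sign of $z$ on the events above, we obtain

$$\lambda(I)\ge W(\bar y+\gamma/8)\ \text{ under prior 1},\qquad\lambda(I)\le W(\bar y-\gamma/8)\ \text{ under prior 0}.$$

These two thresholds differ by at least $\gamma s/(16H)$.

Take $w=(0,(\mathbf 1_I-\mathbf 1_{I'})/\sqrt{2k})$. Then $\langle w,\theta^*\rangle=\sqrt{\nu/(2k)}\,(2\lambda(I)-1)$. Since $\nu\ge kH/2$, we may take

$$G=\frac{\gamma s}{16\sqrt H}\ge\frac c\Lambda\min\Big\{\sqrt s,\ s\sqrt{k/\mu}\Big\}.$$

Note that $\omega(\mu)=\min\{\sqrt s,\ s\sqrt{M/\mu}\}$. If $k=\lfloor M/2\rfloor$, then $k\ge M/3$. Otherwise $k\ge1/(2s)$, and $\mu\le1$ gives $s\sqrt{k/\mu}\ge\sqrt{s/2}$. In both cases $G\ge c\,\omega(\mu)/\Lambda$, as required. $\blacksquare$
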